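# The Dependence of Complete-Linkage k-Center Clustering on the Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complete-linkage method for the $k$-center problem builds a hierarchical clustering of a finite set $P\subseteq\mathbb R^d$ by always joining two clusters whose union has the least radius. Großwendt and Röglin proved that its approximation factor is $e^{O(d)}$ for every norm and asked whether the dependence on the dimension can be improved.

We prove that the factor is $\exp(O(d(\log\log d)^2/\log d))$ for every norm. For the $\ell_\infty$-norm this is tight up to the constant in the exponent. For the Euclidean norm we improve the bound to $\exp(O(\sqrt d\log d))$ and prove a lower bound of $\exp(\Omega(\sqrt d/\log^{3/2}d))$. More generally, for every fixed $p\in[1,\infty)$ the worst-case factor for the $\ell_p$-norm is $\exp(d^{\gamma_p+o(1)})$, where $\gamma_1=2/3$ and $\gamma_p=\max\{1/2,1-1/p\}$ for $p>1$.

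## 1 Introduction

Clustering organizes a data set into groups of objects that are close to each other. The right number of groups is often unknown, and so one computes a *hierarchical clustering*: a nested sequence of partitions, one for each number of clusters. A standard way to obtain it is to begin with singletons and to join two clusters at a time. The *complete-linkage method* does this greedily, making each new cluster as small as possible in radius or in diameter.

In a normed space of fixed dimension, every level of the resulting hierarchy is within a constant factor of optimal [10]. The known constants grow very quickly with the dimension, however, and they are far from the known lower bounds. In this paper we determine this growth for the radius objective.

### 1.1 Problem Definitions and Algorithms

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ and write $B(v,r)$ for the closed ball of radius $r$ around $v$. The radius of a finite non-empty set $C$ is $\mathrm{rad}(C)=\min_{c\in\mathbb R^d}\max_{v\in C}\|v-c\|$, and a minimizer $c$ is a *center* of $C$. A *$k$-clustering* of a finite set $P\subseteq\mathbb R^d$ splits $P$ into $k$ non-empty clusters.

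- The **$k$-center problem** asks for a $k$-clustering whose largest radius is minimal. We denote the optimal value by $\mathrm{opt}_k$.
- The **diameter $k$-clustering problem** is defined in the same way with diameters in place of radii.
- The **discrete $k$-center problem** requires the center of each cluster to be one of its points.

The algorithm $\mathbf{CL}^{\mathrm{rad}}$, or **CL** for short, begins with the partition $\mathcal C_{|P|}$ into singletons. It obtains $\mathcal C_i$ from $\mathcal C_{i+1}$ by merging two clusters $A,A'$ for which $\mathrm{rad}(A\cup A')$ is smallest. Ties are broken arbitrarily. It computes an *$\alpha$-approximation* if, for every $k$, all clusters of $\mathcal C_k$ have radius at most $\alpha\cdot\mathrm{opt}_k$. The variant $\mathbf{CL}^{\mathrm{diam}}$ uses diameters instead.

We write $[m]=\{1,\dots,m\}$ and $\log=\log_2$. Asymptotic statements refer to large $d$. In statements about an $\ell_p$-norm with $p<\infty$, hidden constants may depend on $p$. All other hidden constants are absolute.

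### 1.2 Related Work

Dasgupta and Long [9] showed how to compute hierarchical clusterings with a constant approximation factor in every metric space. They also gave a metric on which complete linkage loses a factor of $\Omega(\log k)$. Arutyunova et al. [2] raised this lower bound to $\Omega(k)$ and proved upper bounds of $O(k)$ for the radius and $O(k^{1.59})$ for the diameter in general metric spaces. Dasgupta and Laber [8] improved the latter to $O(k^{1.30})$.

The analysis in normed spaces is due to Ackermann et al. [1]. They bounded the cost of $\mathcal C_{2k}$ by $\kappa(d)$ times the optimal cost for $k$ clusters. Here $\kappa$ is linear for the discrete $k$-center problem, exponential for the $k$-center problem, and doubly exponential for the diameter. In their analysis the last $k$ merges lead to a dependence on $\log k$.

Großwendt and Röglin [10] removed this dependence by means of clustering intersection graphs. They obtained the factors $O(d)$, $e^{O(d)}$, and $2^{O(d)^d}$ for the three problems and left the dependence on $d$ as an open question. The lower bounds of [1] for $\ell_p$-norms amount to $\Omega(\sqrt[p]{\log d})$. To our knowledge, $e^{O(d)}$ is still the best published bound for $\mathbf{CL}^{\mathrm{rad}}$ that is independent of $k$, even for the Euclidean norm, and no lower bound superpolynomial in $d$ has been published.

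We also use core-sets for enclosing balls. Bădoiu and Clarkson [3] showed that $O(1/\varepsilon)$ points of a Euclidean point set determine a $(1+\varepsilon)$-approximate smallest enclosing ball. For general norms, core-sets of size independent of the dimension do not exist [5].

### 1.3 Our Results

We prove the following bounds on the *logarithm* of the worst-case approximation factor of $\mathbf{CL}^{\mathrm{rad}}$. The previous upper bound was $O(d)$ in every row.

| Norm | Upper bound (Theorems 10, 12) | Lower bound (Theorems 14, 16) |
|---|---|---|
| arbitrary | $O(d(\log\log d)^2/\log d)$ | $\Omega(d(\log\log d)^2/\log d)$ for $\ell_\infty$ |
| $\ell_p$, $1<p\le 2$ | $O(\sqrt d\,\log d)$ | $\Omega(\sqrt d/\log^{3/2}d)$ |
| $\ell_p$, $2\le p<\infty$ | $O(d^{1-1/p}\log d)$ | $\Omega(d^{1-1/p}/\log^{2-1/p}d)$ |
| $\ell_1$ | $O(d^{2/3}\log^{4/3}d)$ | $\Omega(d^{2/3}/\log^{5/3}d)$ |

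The upper bounds hold for all $P$ and $k$. Both the upper and the lower bounds hold for every way of breaking ties. In the $\ell_\infty$-norm the radius of a set is half its diameter, so the first row also determines the factor of $\mathbf{CL}^{\mathrm{diam}}$ for this norm. We do not address the discrete $k$-center problem or the diameter in general norms.

The analysis in [1] counts clusters, and it pays a constant factor in the radius for each of the last $\Theta(d)$ halvings of their number. We use a *weighted cluster count* instead, in which a cluster weighs less if many optimal centers are near it. Roughly, a cluster is either assembled from many earlier clusters, or it sees many more optimal centers than one of its parts did, or it lies in a region that is covered by few small balls. The first two cases reduce the weighted count by a large factor. In the third case a small set of candidate centers serves all clusters of the region, so only few of them can survive.

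Section 2 develops weighted cluster counts and Section 3 derives the upper bounds. Section 4 contains the lower bounds.

## 2 Weighted Cluster Counts

In this section $Q\subseteq\mathbb R^d$ is a set of at most $k$ points with $P\subseteq\bigcup_{c\in Q}B(c,1)$. Fix a run of **CL**. As in [10], let $\mathcal A_x$ be the clustering just before the first cluster of radius larger than $x$ is created, or $\{P\}$ if this never happens. We call $\mathcal A_x$ the clustering at *time* $x$. For $U\subseteq P$, let $n_x(U)$ be the number of clusters of $\mathcal A_x$ contained in $U$.

**Observation 1.** *Let $0\le x\le y$.*

*(i) $\mathcal A_x$ refines $\mathcal A_y$, and its clusters have radius at most $x$.*

*(ii) No ball of radius $x$ contains two clusters of $\mathcal A_x$.*

*(iii) Every non-empty $\mathcal F\subseteq\mathcal A_x$ is the clustering at time $x$ of a run of **CL** on $\bigcup\mathcal F$.*

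Parts (i) and (ii) follow from the definition and the greedy rule. For (iii), each merge inside $\bigcup\mathcal F$ up to time $x$ is cheapest among all merges, and hence among those inside $\bigcup\mathcal F$. By (ii), any further merge there creates a radius larger than $x$.

### 2.1 Definition and Fundamental Properties

The next two lemmas are the counting and volume arguments of Ackermann et al. [1]. We state them for subsets of $P$ and with a free parameter $\lambda$.

**Lemma 2.** *Let $x\le y$ and let $U$ be a union of clusters of $\mathcal A_y$. Suppose there are $s$ balls of radius $y$ such that each cluster of $\mathcal A_x$ in $U$ lies in one of them. Then $n_y(U)\le (n_x(U)+s)/2$.*

*Proof.* By Observation 1(ii), at most $s$ clusters in $U$ belong to both $\mathcal A_x$ and $\mathcal A_y$. Every other cluster of $\mathcal A_y$ in $U$ contains at least two clusters of $\mathcal A_x$. Hence $n_x(U)\ge 2n_y(U)-s$. ∎

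**Lemma 3.** *Let $\lambda\ge3$, $r>0$, and $y\ge re^{9d/\lambda}$. If a union $U$ of clusters of $\mathcal A_y$ is covered by $m$ balls of radius $r$, then $n_y(U)\le 2m\lambda^d$.*

*Proof.* For $i\ge0$ let $\eta_i=(3/\lambda)(2/3)^{i/d}\le1$, and define $x_i$ by $x_i+r=r\prod_{j\ge i}(1+\eta_j)$. Since $(2/3)^{1/d}\le 1-1/(3d)$, we have $\sum_i\eta_i\le 9d/\lambda$ and thus $x_0\le y$.

The centers of the clusters of $\mathcal A_{x_{i+1}}$ in $U$ lie in $m$ balls of radius $x_{i+1}+r$. By the standard volume bound, these are covered by at most $m(3/\eta_i)^d=m\lambda^d(3/2)^i$ balls of radius $\eta_i(x_{i+1}+r)=x_i-x_{i+1}$. Enlarge the latter to radius $x_i$. Lemma 2 gives
$$n_{x_i}(U)\le\tfrac12\left(n_{x_{i+1}}(U)+m\lambda^d(3/2)^i\right).$$
Therefore $n_y(U)\le n_{x_0}(U)\le 2^{-I}|U|+\frac12m\lambda^d\sum_{i<I}(3/4)^i$ for every $I$. Let $I\to\infty$. ∎

**Definition 4.** *Let $x\ge1$. The* mass *of a point $v\in P$ at time $x$ is $\mu_x(v)=|Q\cap B(v,3x)|\ge1$. The mass of a cluster $A$ is $\mu_x(A)=\min_{v\in A}\mu_x(v)$. For $M>0$ the* weighted cluster count *is*
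$$\Phi(x,M)=\sum_{A\in\mathcal A_x}\min\{1,\;M/\mu_x(A)\}.$$

For very small $M$, Lemma 3 bounds $\Phi$. For very large $M$, the count $\Phi$ is essentially the number of clusters. We will pass from one extreme to the other, at a speed governed by the following parameter of the norm.

**Definition 5.** *For an integer $t\ge1$ let $\varepsilon_t=\ln(t+1)/(t+1)$. Let $S_t$ be the least number with the following property. For every $Z\subseteq\mathbb R^d$ with $|Z|\le2^t$ there is a set $\Gamma$ of at most $S_t$ points such that every non-empty $Z'\subseteq Z$ lies in $B(c,(1+\varepsilon_t)\,\mathrm{rad}(Z'))$ for some $c\in\Gamma$.*

Taking one center for each non-empty subset shows that, for every norm,
$$S_t\le 2^{2^t}-1.\tag{1}$$

### 2.2 The Weighted Count at Different Times

The following lemma is the core of the analysis.

**Lemma 6.** *Let $x\ge1$, let $M>0$, let $t\ge1$ be an integer, and let $y=19(t+1)^2x$. Then*
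$$\Phi(y,2^tM)\le\Phi(x,M)+2^{t+1}S_t\cdot\min\{M,1/M\}\cdot k .$$

*Proof.* Put $J=2^t$. The *children* of $A\in\mathcal A_y$ are the clusters of $\mathcal A_x$ that it contains. The *weight* of $A$ is its term in $\Phi(y,JM)$, and the weight of a child is its term in $\Phi(x,M)$. For $u,v\in A$ we have $B(u,3x)\subseteq B(v,2y+3x)\subseteq B(v,3y)$. Hence $\mu_x(A')\le\mu_y(A)$ for every child $A'$.

If $A$ has at least $J$ children, their total weight is at least $J\min\{1,M/\mu_y(A)\}$, which is at least the weight of $A$. If some child satisfies $\mu_x(A')\le\max\{M,\mu_y(A)/J\}$, then this child alone weighs at least as much as $A$. Call $A$ *exceptional* if neither case occurs. An exceptional cluster has fewer than $J$ children and satisfies
$$\mu_x(v)>\max\{M,\;\mu_y(A)/J\}\qquad\text{for all }v\in A.\tag{2}$$
It remains to bound the total weight of the exceptional clusters.

*Grouping the exceptional clusters.* While ungrouped exceptional clusters exist, choose such a cluster $A$ with the least mass $\mu_y(A)$, and a point $v_A\in A$ with $\mu_y(v_A)=\mu_y(A)$. Form a group from all ungrouped exceptional clusters that meet $B(v_A,6x)$. The chosen points have pairwise distances larger than $6x$, so the balls $B(v_A,3x)$ are disjoint. By (2), each contains at least $\max\{1,M\}$ points of $Q$. Hence there are at most $k/\max\{1,M\}$ groups.

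*Each group is covered by few small balls.* Let $U$ be the union of the group formed for $A$, so that $U\subseteq B(v_A,2y+6x)$. Let $Z$ be a maximal subset of $U$ with pairwise distances larger than $6x$. The balls $B(u,3x)$ with $u\in Z$ are disjoint and lie in $B(v_A,3y)$, which contains exactly $\mu_y(A)$ points of $Q$. By (2) and the minimal choice of $A$, each of them contains more than $\mu_y(A)/J$ points of $Q$. Thus $|Z|<J$. By maximality, every point of $U$ is within distance $6x$ of $Z$.

*Each group has few clusters.* Choose $\Gamma$ for $Z$ according to Definition 5. Let $T=t+1$, $z_0=x$, and $z_{i+1}=(1+\varepsilon_t)z_i+18x$. Since $(1+\varepsilon_t)^T\le T$, we have $z_T\le T(1+18T)x\le y$.

Let $i<T$, let $C\in\mathcal A_{z_i}$ be contained in $U$, and let $Z'$ consist of the points of $Z$ within distance $6x$ of $C$. Then $\mathrm{rad}(Z')\le z_i+6x$, and every point of $C$ is within distance $6x$ of $Z'$. So $C$ lies in a ball around a point of $\Gamma$ of radius
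$$(1+\varepsilon_t)(z_i+6x)+6x\le z_{i+1}.$$
Lemma 2 yields $n_{z_{i+1}}(U)\le(n_{z_i}(U)+S_t)/2$. Altogether,
$$n_y(U)\le n_{z_T}(U)\le 2^{-T}n_x(U)+S_t\le \tfrac12 n_y(U)+S_t,$$
where the last step uses that every cluster of the group has fewer than $J=2^{T-1}$ children. Hence $n_y(U)\le 2S_t$.

Each exceptional cluster weighs at most $\min\{1,JM\}$. Their total weight is therefore at most
$$2S_tk\cdot\frac{\min\{1,JM\}}{\max\{1,M\}}\le 2JS_t\min\{M,1/M\}\,k.\qquad∎$$

We call a sequence $t_0,t_1,\dots$ of positive integers *admissible* if for every $i$ either $t_i=1$ or $t_i+\log S_{t_i}\le 2^{i-1}$. For such a sequence and $X\ge1$ let
$$E(X)=\sum_{i=0}^{\lfloor\log X\rfloor}\frac{2^i\log(t_i+1)}{t_i}.$$
Admissibility forces $t_0=1$, so $E(X)\ge1$.

**Lemma 7.** *Let $\lambda\ge3$, let $X=\lceil\log(2\lambda^d)\rceil$, and let $(t_i)$ be admissible. There is a number $x^*=\exp(O(d/\lambda+E(X)))$, depending only on $d$, $\lambda$, and $(t_i)$, such that $|\mathcal A_{x^*}|\le2k$.*

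*Proof.* Let $x_0=e^{9d/\lambda}$. Lemma 3 gives $|\mathcal A_{x_0}|\le2^Xk$ and hence $\Phi(x_0,2^{-X})\le k$.

Starting at time $x_0$ with $a=-X$, we repeat the following while $a<X$. We apply Lemma 6 with $M=2^a$ and with $t=t_{\lfloor\log|a|\rfloor}$ (or $t=1$ if $a=0$), and we then replace $a$ by $a+t$. Admissibility and $S_1\le3$ give $2^tS_t\le8\cdot2^{|a|/2}$, so this step increases $\Phi$ by at most $16\cdot2^{-|a|/2}k$. No value of $a$ occurs twice, and $\sum_{a\in\mathbb Z}2^{-|a|/2}<6$. As $\Phi$ is non-decreasing in $M$, we reach a time $x_1$ with
$$\Phi(x_1,2^X)\le97k.$$
At most $2\lceil 2^i/t_i\rceil\le4\cdot2^i/t_i$ steps have $\lfloor\log|a|\rfloor=i$, and each multiplies the time by $19(t_i+1)^2$. Thus $x_1=x_0\exp(O(E(X)))$.

Call a cluster of $\mathcal A_{x_1}$ *light* if its mass is at most $2^X$. There are at most $97k$ light clusters. Let $x_2=6x_1e^{9d/\lambda}$, and let $U$ be the union of those clusters of $\mathcal A_{x_2}$ that contain no light cluster. Every $v\in U$ has $\mu_{x_1}(v)>2^X$. So a maximal subset of $U$ with pairwise distances larger than $6x_1$ has at most $2^{-X}k$ points, and the balls of radius $6x_1$ around them cover $U$. Lemma 3 gives $n_{x_2}(U)\le k$. Hence $|\mathcal A_{x_2}|\le98k$.

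Finally, for every $z$, each cluster of $\mathcal A_z$ lies in $B(c,2z+1)$ for some $c\in Q$. By Lemma 2, $|\mathcal A_{2z+1}|-k\le(|\mathcal A_z|-k)/2$. Seven applications, starting from $x_2$, leave at most $2k$ clusters and increase the time by a constant factor. ∎

## 3 Approximation Factor of CL

### 3.1 From 2k to k Clusters

Großwendt and Röglin [10, Theorem 17] proved that the last $k$ merges cost only a constant factor. For completeness we include a short variant of their intersection graph argument.

**Lemma 8.** *Let $O_1,\dots,O_k$ be a partition of $P$ into sets of radius at most $1$. Suppose that the union of every family $\mathcal F\subseteq\mathcal A_x$ meets at least $|\mathcal F|/2$ of these sets. Then $|\mathcal A_{6x+5}|\le k$.*

*Proof.* By Hall's theorem, we can assign each cluster of $\mathcal A_x$ to a set $O_i$ that it meets, so that no $O_i$ receives more than two clusters. For $z\ge x$ define a multigraph $H_z$ on the vertex set $\mathcal A_z$. Each $O_i$ that received a cluster gives one edge, whose ends are the vertices containing the received clusters. This edge may be a loop. The graph $H_z$ has at most $k$ edges, and every vertex is incident to an edge.

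Let $z=2x+1$ and $y=3z+2=6x+5$, and suppose that $|\mathcal A_y|>k$. Then some component of $H_y$ is a tree, say with $e$ edges and $e+1$ vertices. Let $U$ be the union of these vertices. The part of $H_z$ inside $U$ has the same $e$ edges. It is a forest, because a cycle would give a closed trail in the tree. If it has $c$ components, then $n_z(U)=e+c$.

No component of this forest has just one vertex. A component with two vertices would have one edge. Its vertices would then be two clusters of $\mathcal A_x$ that meet the same $O_i$. They would lie in a ball of radius $2x+1=z$, contrary to Observation 1(ii).

So every component contains a path with three vertices. Adjacent clusters contain points at distance at most $2$. Hence these three clusters lie in the ball of radius $z+2+2z=y$ around a center of the middle one, and at least two of them are not in $\mathcal A_y$. In total, at least $2c$ clusters of $\mathcal A_z$ in $U$ are merged by time $y$. This gives $n_y(U)\le n_z(U)-c=e$, a contradiction. ∎

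**Theorem 9.** *Let $\lambda\ge3$, let $X=\lceil\log(2\lambda^d)\rceil$, and let $(t_i)$ be admissible. Then $\mathbf{CL}^{\mathrm{rad}}$ computes an $\exp(O(d/\lambda+E(X)))$-approximation.*

*Proof.* The case $k=|P|$ is trivial. Otherwise scale $P$ so that $\mathrm{opt}_k=1$, and let $O_1,\dots,O_k$ be an optimal clustering. Take $x^*$ from Lemma 7. If the union of a non-empty family $\mathcal F\subseteq\mathcal A_{x^*}$ meets $k'$ optimal clusters, then it is covered by $k'$ unit balls. By Observation 1(iii) we can apply Lemma 7 to this union, which gives $|\mathcal F|\le2k'$. Lemma 8 now yields $|\mathcal A_{6x^*+5}|\le k$. Thus $\mathcal C_k$ refines $\mathcal A_{6x^*+5}$, and its clusters have radius at most $6x^*+5$. ∎

### 3.2 Arbitrary Norms

**Theorem 10.** *For every norm on $\mathbb R^d$ and every finite $P\subseteq\mathbb R^d$, the approximation factor of $\mathbf{CL}^{\mathrm{rad}}$ for the $k$-center problem is at most*
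$$\exp\!\left(O\!\left(\frac{d\,(\log\log d)^2}{\log d}\right)\right).$$

*Proof.* By (1), the sequence $t_i=\max\{1,i-2\}$ is admissible. It satisfies $E(X)=O(X\log\log X/\log X)$. Apply Theorem 9 with $\lambda=\log d$, for which $X=\Theta(d\log\log d)$. ∎

### 3.3 The $\ell_p$-Norms

For $1<p<\infty$ let $q=\max\{2,p\}$. The $\ell_p$-norm satisfies
$$\Big\|\frac{u+v}2\Big\|^q+\kappa\|u-v\|^q\le\frac{\|u\|^q+\|v\|^q}2\tag{3}$$
for all $u,v$. This holds with $\kappa=2^{-p}$ for $p\ge2$ (Clarkson [6]) and with $\kappa=(p-1)/4$ for $p\le2$ (see Ball, Carlen, and Lieb [4]). We use (3) to analyze the greedy core-set construction of Bădoiu and Clarkson [3].

**Lemma 11.** *Let $0<\varepsilon\le1$ and $d\ge2$. Every finite non-empty set $Z$ in $\ell_p^d$ has a subset of at most $s$ points whose center $c$ satisfies $Z\subseteq B(c,(1+\varepsilon)\mathrm{rad}(Z))$, where:*

*(a) for $1<p<\infty$, one can take $s=Cq\kappa^{-1}\varepsilon^{1-q}$ with an absolute constant $C$;*

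*(b) for $p=1$, one can take $s=O(\varepsilon^{-2}\log d)$, with $c$ being the center of the subset in an $\ell_{p'}$-norm, where $p'\in(1,2]$ depends only on $d$ and $\varepsilon$.*

*In both cases $S_t\le 2^{ts}$, where $s$ is taken for $\varepsilon=\varepsilon_t$.*

*Proof.* (a) We may assume $\mathrm{rad}(Z)=1$. Let $Z_1$ consist of one point of $Z$. Given $Z_i$ with center $c_i$ and radius $r_i\le1$, stop if $Z\subseteq B(c_i,1+\varepsilon)$. Otherwise obtain $Z_{i+1}$ by adding a point of $Z$ outside this ball.

Put $g_i=1+\varepsilon-r_i\in[\varepsilon,2]$. The added point shows that $\|c_{i+1}-c_i\|\ge g_{i+1}$. Some $z\in Z_i$ has distance at least $r_i$ from $(c_i+c_{i+1})/2$. Applying (3) to $z-c_i$ and $z-c_{i+1}$ gives
$$2\kappa g_{i+1}^q\le r_{i+1}^q-r_i^q\le q(g_i-g_{i+1}).$$
So for every $g>0$, at most $1+qg^{1-q}/(2\kappa)$ indices satisfy $g_i\in[g,2g)$. Summing over the values $g=2^j\varepsilon\le2$ with $j\ge0$ proves (a).

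(b) Define $p'$ by $d^{1-1/p'}=1+\varepsilon/3$. Then $p'\le2$, $p'-1=\Omega(\varepsilon/\log d)$, and $\|u\|_{p'}\le\|u\|_1\le(1+\varepsilon/3)\|u\|_{p'}$. Apply (a) to $p'$ and $\varepsilon/3$, and use $(1+\varepsilon/3)^2\le1+\varepsilon$.

By (3), the point $c$ is determined by the chosen subset in both cases. A set of at most $2^t$ points has at most $2^{ts}$ non-empty subsets of size at most $s$, and their centers form a set $\Gamma$ as in Definition 5. ∎

**Theorem 12.** *For the $\ell_p$-norm with $1<p<\infty$ and $q=\max\{2,p\}$, the approximation factor of $\mathbf{CL}^{\mathrm{rad}}$ is at most $\exp(O(d^{1-1/q}\log d))$. In particular, it is at most $\exp(O(\sqrt d\log d))$ for the Euclidean norm. For the $\ell_1$-norm it is at most $\exp(O(d^{2/3}\log^{4/3}d))$.*

*Proof.* We apply Theorem 9 with $\lambda=d$, so that $X=\Theta(d\log d)$.

For $p>1$, Lemma 11 gives $t+\log S_t=O(t^q/\ln^{q-1}(t+1))$. Let $t_i=\lfloor c\,2^{i/q}i^{1-1/q}\rfloor$ for $i\ge i_0$, and $t_i=1$ for $i<i_0$. For any $c>0$ we can choose $i_0$ so large that $\ln(t_i+1)\ge i/(2q)$ for $i\ge i_0$. Then $t_i+\log S_{t_i}=O(c^q2^i)$ for these $i$, so the sequence is admissible for a small constant $c$. It satisfies
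$$E(X)=O(X^{1-1/q}\log^{1/q}X)=O(d^{1-1/q}\log d).$$

For $p=1$, Lemma 11 gives $t+\log S_t=O(t^3\log d/\ln^2(t+1))$. Let $t_i=1$ if $2^i\le\sqrt d$, and $t_i=\lfloor c(2^i\log d)^{1/3}\rfloor$ otherwise. In the second case $\ln(t_i+1)\ge(\ln d)/7$ for large $d$, so the sequence is admissible for a small constant $c$. It satisfies
$$E(X)=O(\sqrt d+X^{2/3}\log^{2/3}d)=O(d^{2/3}\log^{4/3}d).\qquad∎$$

## 4 Lower Bounds

Our instances consist of $k$ hierarchies that are drawn on a common set of at most $k$ sites. An optimal solution can use one small cluster per site. In contrast, **CL** builds the $k$ hierarchies side by side, because clusters from different hierarchies are always slightly displaced against each other.

### 4.1 Instances with a Prescribed Run

An instance is the image $P$ of an injective map from $W\times I_1\times\dots\times I_N$ to $\mathbb R^d$. For an argument $(w,b_1,\dots,b_N)$ we call $w$ the *label* and $b_j$ the *index at level $j$*. A *$j$-block* is the set of points obtained by fixing $w,b_{j+1},\dots,b_N$ and letting $b_1,\dots,b_j$ vary. Some coordinates, called the *tag*, depend only on the label.

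**Lemma 13.** *Suppose that the following conditions hold.*

*(i) For each $j\in[N]$, every $j$-block has a smaller radius than the union of any two $(j-1)$-blocks from different $j$-blocks.*

*(ii) After deleting the tag coordinates, at most $|W|$ distinct points remain.*

*Then, for $k=|W|$, every run of **CL** returns the $N$-blocks as $\mathcal C_k$, while $\mathrm{opt}_k$ is at most the largest norm of a tag.*

*Proof.* The algorithm starts with the $0$-blocks. Suppose it has reached the $(j-1)$-blocks. As long as some $j$-block is not yet a single cluster, a merge inside it is available, and by (i) it is cheaper than every merge across $j$-blocks. Hence the algorithm reaches the $j$-blocks. For the second claim, group the points that differ only in their tags, and split groups if necessary to obtain exactly $k$ clusters. ∎

Appending zero coordinates does not change any $\ell_p$-radius. It therefore suffices to construct instances of dimension at most $d$.

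### 4.2 The $\ell_\infty$-Norm

**Theorem 14.** *For every sufficiently large $d$ there are $P\subseteq\ell_\infty^d$ and $k$ such that, in every run of $\mathbf{CL}^{\mathrm{rad}}$ or $\mathbf{CL}^{\mathrm{diam}}$, the cost of $\mathcal C_k$ exceeds the optimum by a factor of $\exp(\Omega(d(\log\log d)^2/\log d))$.*

*Proof.* The *width* of a set in a coordinate is the difference between its largest and smallest value there. The diameter is the largest width and the radius is half of it, so the two algorithms coincide. Let
$$m=\lfloor d/4\rfloor,\qquad K=6\lfloor\sqrt{\log m}\rfloor,\qquad W=[K/6]^m,\qquad n=\Big\lfloor\frac{m\log(K/6)}{38\log m}\Big\rfloor .$$

*Levels.* Let $D_1<\dots<D_N$ be the numbers $aK^i$ with integers $0\le i<n$ and $K<a\le K^2$. The levels with a given $i$ form *stage $i$*. A level $j\ge2$ of stage $i$ satisfies
$$D_j-D_{j-1}=K^i\ge D_j/K^2.$$
The last level of a stage is its *shift level*, and the others are *growth levels*. Let $I_j=\{0,1\}$ for growth levels and $I_j=[m]\times\{0,1\}$ for shift levels.

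*Coordinates.* The tag is $2K^2w\in\mathbb R^m$. In addition there are two *main groups* of $m$ coordinates each and $3(K^2-K)$ *address groups* of $\lceil\log 2m\rceil$ coordinates each. The dimension is at most $4m$ for large $m$.

Each level *uses* two groups. Level $j$ uses address group $j\bmod 3(K^2-K)$. A growth level of stage $i$ uses main group $i\bmod2$, and the shift level of stage $i$ uses main group $(i+1)\bmod 2$. The *increment* of level $j$ in a group that it uses is $D_j-D_{j'}$, where $j'$ is the previous level using that group. If there is no such level, the increment is $D_j$.

The point of $(w,b_1,\dots,b_N)$ is the sum of the tag and the following contributions of the levels $j$. In each case $a$ denotes the increment in the group concerned.

- To its address group, level $j$ contributes $a$ times the binary encoding of $b_j$.
- To its main group, a growth level contributes $a\,b_j(1,\dots,1)$.
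- To its main group, the shift level of stage $i$ with $b_j=(l,\beta)$ contributes $(3K^{i+1}w_l-\beta a)e_l$, where $e_l$ is the $l$-th unit vector.

In the last case $a\ge K^{i+2}-K^{i+1}\ge 3K^{i+1}w_l$. So, as $b_j$ varies, the contribution to coordinate $l$ has maximum $3K^{i+1}w_l$ and width exactly $a$.

Widths add up over the levels that vary in a block. Consequently, every $j$-block has diameter $D_j$, and it has width exactly $D_j$ in every coordinate of the main group used by level $j$.

*Condition (i).* Consider two $(j-1)$-blocks from different $j$-blocks, where level $j$ is in stage $i$. We show that their union has diameter larger than $D_j$.

Suppose first that their indices differ at a level above $j$, and let $j'$ be the last such level. Take a coordinate of its address group in which the two encodings differ. Later levels contribute equally to this coordinate. Earlier levels contribute a total in $[0,D_{j'}/K^3]$, because the group is used only once every three stages. Hence any two points from the two blocks have distance at least
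$$D_{j'}(1-2K^{-3})>D_{j'}(1-K^{-2})\ge D_{j'-1}\ge D_j.$$
The same estimate, together with the tags, shows that the map defining $P$ is injective.

Otherwise the indices above $j$ agree and the labels $w,w'$ differ, say $w_l>w'_l$. If $i=0$, the tags have distance at least $2K^2>D_j$. If $i\ge1$, consider coordinate $l$ of main group $i\bmod 2$. Level $j-1$ uses this group, so both blocks have width $D_{j-1}$ there. We compute the maximum of the first block minus the maximum of the second, level by level.

- The shift level of stage $i-1$ contributes at least $3K^i$.
- Level $j$ contributes at least $-K^i$, since it is a growth level with increment $K^i$ or does not use this group.
- Every other level contributes a non-negative amount.

The union thus has width at least $D_{j-1}+2K^i>D_j$.

*Condition (ii).* Over all labels and indices, the contributions of one stage take at most $2^{K^2}\cdot2m\cdot K/6\le m^{38}$ values, and $m^{38n}\le|W|$.

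By Lemma 13, the computed radius is $D_N/2=K^{n+1}/2$, whereas $\mathrm{opt}_k\le K^3$. The logarithm of the ratio is $\Omega(n\log K)=\Omega(d(\log\log d)^2/\log d)$. ∎

### 4.3 The $\ell_p$-Norms

Fix $p\in[1,\infty)$. Let $\theta=1/2$ if $p=1$, and $\theta=1/(\max\{2,p\}-1)$ otherwise. The exponent from the abstract is $\gamma_p=1/(1+\theta)$.

For two random vectors $\xi,\xi'$ with finitely many values, define
$$V(\xi,\xi')=\min_c\tfrac12\left(\mathbb E\|\xi-c\|^p+\mathbb E\|\xi'-c\|^p\right).$$
We use three properties of $V$.

- It is a lower bound on the $p$-th power of the radius of the union of the two supports.
- It is the sum of the corresponding quantities for the individual coordinates.
- It is at least $r^p$ if every value of $\xi$ has distance at least $2r$ from every value of $\xi'$.

We first construct exponentially many subsets of a small set such that joining any two of them increases the radius noticeably.

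**Lemma 15.** *Let $m$ be a sufficiently large power of $4$ and let $\ell=6\log m$. There are*

- *a set $Y$ of at most $m^9$ points in the unit ball of $\ell_p^{2m}$ with pairwise distances at least $1/m$,*
- *a set $\Sigma$ with $|\Sigma|\ge e^{m/8}$ and maps $f_\sigma\colon\{\pm1\}^\ell\to Y$ for $\sigma\in\Sigma$, and*
- *numbers $\rho,\Delta\in[0,1]$ with $\Delta=\Theta(m^{-\theta})$,*

*such that the image of each $f_\sigma$ has radius at most $\rho^{1/p}$ and, for uniformly random arguments and all $\sigma,\sigma'\in\Sigma$,*
$$V(f_\sigma,f_{\sigma'})\ge\rho-2m^{-2}+\Delta\cdot\mathbf 1[\sigma\ne\sigma'].$$

*Proof.* Let $\Sigma\subseteq\{\pm1\}^m$ be a maximal set with pairwise Hamming distances at least $m/4$. By Hoeffding's inequality [11], a Hamming ball of radius $m/4$ has at most $2^me^{-m/8}$ elements, so $|\Sigma|\ge e^{m/8}$. (This is the Gilbert–Varshamov argument.) Below, $\alpha$ denotes the fraction of positions in which $\sigma$ and $\sigma'$ differ. It suffices to obtain $\Delta=\Omega(m^{-\theta})$, since $\Delta$ may be decreased.

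*Case $p\ge2$.* Let $Y$ consist of the $2m$ unit vectors, indexed by $[m]\times\{\pm1\}$. Let $f_\sigma$ take each of the values $e_{(l,\sigma_l)}$, $l\in[m]$, equally often. Differentiation shows that, for integers $a\ge2$,
$$r(a):=\min_z\left(|1-z|^p+(a-1)|z|^p\right)=\left(1+(a-1)^{-\theta}\right)^{-(p-1)}.$$
Put $\rho=r(m)$. For the corresponding minimizer $z$, all values of $f_\sigma$ have distance $\rho^{1/p}$ from $z\sum_le_{(l,\sigma_l)}$.

A position where $\sigma$ and $\sigma'$ agree contributes $r(m)/m$ to $V(f_\sigma,f_{\sigma'})$. A position where they differ gives two coordinates, each contributing $r(2m)/(2m)$. Hence $V(f_\sigma,f_{\sigma'})=\rho+\alpha(r(2m)-r(m))$, and we can take $\Delta=(r(2m)-r(m))/4=\Theta(m^{-\theta})$.

*Case $p<2$.* Let $\beta=m^{-1/2}$. Draw independent uniform points $v_1,v_2,\dots$ from $\{\pm1\}^m$. Let $f_\sigma$ list the first $2^\ell=m^6$ terms with $\langle v_i,\sigma\rangle=\sqrt m$, and let $Y$ be the set of the first $m^9$ terms.

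A term satisfies this equation with probability $\Theta(m^{-1/2})\ge1/m$. Splitting the first $m^9$ terms into $m^6$ segments of length $m^3$ shows that $f_\sigma$ maps into $Y$ except with probability at most $m^6e^{-m^2}$. The listed terms are independent with mean $\beta\sigma$. By Hoeffding's inequality, their average is within $m^{-2}$ of $\beta\sigma$ in every coordinate, except with probability at most $2me^{-m^2/2}$. By a union bound we can fix an outcome in which both properties hold for all $\sigma$.

For $a\in[-1,1]$ let
$$\psi(a)=\min_{z\in[-1,1]}\left(\tfrac{1+a}2(1-z)^p+\tfrac{1-a}2(1+z)^p\right).$$
This is the contribution to $V$ of a $\pm1$-valued coordinate whose two means average to $a$. The function $\psi$ is even and $2$-Lipschitz, and $\psi(0)=1$. Put $\rho=\psi(\beta)$. For the corresponding minimizer $z$, every value $v$ of $f_\sigma$ satisfies $\|v-z\sigma\|^p=m\rho$.

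Now scale all points by $m^{-1/p}$ and append $m$ zero coordinates. Then $Y$ and the radii are as required, and
$$V(f_\sigma,f_{\sigma'})\ge(1-\alpha)\rho+\alpha-2m^{-2}.$$
So we can take $\Delta=(1-\rho)/4$. For $p=1$, the choice $z=1$ gives $\rho\le1-\beta$. For $p>1$, the choice $z=\beta$ and Jensen's inequality give $\rho\le(1-\beta^2)^{p/2}\le1-\beta^2/2$. In both cases $\Delta=\Omega(m^{-\theta})$. ∎

**Theorem 16.** *Let $1\le p<\infty$. For every sufficiently large $d$ there are $P\subseteq\ell_p^d$ and $k$ such that, in every run of $\mathbf{CL}^{\mathrm{rad}}$, the radius of $\mathcal C_k$ is at least*
$$\exp\!\left(\Omega\!\left(d^{\gamma_p}/\log^{1+\gamma_p}d\right)\right)\cdot\mathrm{opt}_k .$$

*Proof.* We use Lemma 15 with a large $m$, to be fixed at the end. Let $h$ be the least even integer with $h\Delta\ge36$. Then $h=\Theta(m^\theta)=O(m)$.

*Labels.* A maximal subset of $\Sigma^h$ with pairwise Hamming distances at least $h/2$ has at least $|\Sigma|^h/(2^h|\Sigma|^{h/2})\ge2^{mh/20}$ elements. Let $W$ consist of $2^L$ of them, where $L=\lfloor mh/20\rfloor$. Extend each $w\in W$ periodically to a sequence $w_1,w_2,\dots$. Distinct labels then differ in at least half of any $h$ consecutive positions.

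*Levels.* Let $n=\lfloor L/(15\log m)\rfloor$, $N=n\ell$, and $I_j=\{\pm1\}$. The levels are divided into *stages* $1,\dots,n$ of $\ell$ consecutive levels each, and $b^{(i)}\in\{\pm1\}^\ell$ denotes the indices of stage $i$. Put
$$\omega_i=2^{i/h},\qquad s_i=\omega_i^{1/p},\qquad H=\lceil3p\log m\rceil h .$$
Then $s_{i+H}\ge m^3s_i$ and $\sum_{i\le g}\omega_i\le2h\omega_g$. For a level $j$ of stage $i$ put $\delta_j=(3\omega_i)^{1/p}$.

*Coordinates.* The point of $(w,b_1,\dots,b_N)$ has three parts.

- The tag is an element of $\{\pm18\}^L$, with different tags for different labels.
- Each level $j$ has two *address coordinates* $\delta_jb_j$ and $\delta_jb_jb_{j+1}$, where $b_{N+1}=1$. (This is a weighted convolutional code.)
- There are $H$ *main groups* of $2m$ coordinates each. Stage $i$ adds $s_if_{w_i}(b^{(i)})$ to group $i\bmod H$.

This map is injective, and the dimension is $L+2N+2mH=O(m^{1+\theta}\log m)$. Without tags there are at most $(2^\ell|Y|)^n\le m^{15n}\le|W|$ points, so condition (ii) of Lemma 13 holds.

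To verify condition (i), fix a level $j$ and let $g$ be its stage. Call stage $i$ *old* if $i\le g-H$ and *recent* if $g-H<i<g$. The recent stages and stage $g$ use distinct main groups. For the moment we omit the contributions of all old stages. Let
$$F=2\sum_{j'<j}\delta_{j'}^p+\rho\sum_{i\text{ recent}}\omega_i=O(m\log m)\,\omega_g .$$

*The radius of a $j$-block.* The tag, the address coordinates of levels above $j$, and the contributions of stages after $g$ are constant on the block. We choose a center part by part. In the address coordinates of levels up to $j$ we choose $0$. In the group of a recent stage $i$, the block has radius at most $(\rho\omega_i)^{1/p}$. In the group of stage $g$ it has radius at most $\omega_g^{1/p}$. Therefore
$$\mathrm{rad}^p\le F+2\delta_j^p+\omega_g=F+7\omega_g.\tag{4}$$

*The radius of a union.* Take two $(j-1)$-blocks from different $j$-blocks, with labels $w$ and $w'$. Let $\xi$ and $\xi'$ be their points for uniformly random $b_1,\dots,b_{j-1}$. We bound $V(\xi,\xi')$ from below, part by part.

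Each address coordinate of a level $j'<j$ is uniform on $\pm\delta_{j'}$ in both blocks and contributes $\delta_{j'}^p$.

In the group of a recent stage $i$, the two vectors are $s_if_{w_i}+u$ and $s_if_{w'_i}+u'$. Here $u$ and $u'$ are the constant contributions of the stages $i+H,i+2H,\dots$, all of which come after stage $g$. We claim that this group contributes at least
$$\omega_i\left(\rho-2m^{-2}+\Delta\cdot\mathbf 1[w_i\ne w_i']\right).\tag{5}$$
If $u=u'$, this is Lemma 15. Otherwise let $i'\ge i+H$ be the last stage whose contributions to $u$ and $u'$ differ. Then
$$\|u-u'\|\ge s_{i'}\Big(\frac1m-2\sum_{a\ge1}m^{-3a}\Big)\ge\frac{m^2}2s_i\ge6s_i .$$
So the values of the two vectors are at least $4s_i$ apart, and the group contributes at least $2^p\omega_i\ge(\rho+\Delta)\omega_i$. This proves (5).

Without the $\Delta$-terms, the contributions found so far sum to at least $F-4hm^{-2}\omega_g\ge F-\omega_g$. One of the following cases applies, and each provides a further $9\omega_g$.

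1. The indices differ at a level above $j$. Let $j'$ be the last such level. Both address coordinates of level $j'$, and exactly one address coordinate of level $j'-1\ge j$, have opposite constant values on the two blocks. They contribute at least $3\delta_j^p=9\omega_g$.
2. The labels differ and $g\le h$. The tags contribute at least $18^p\ge9\omega_g$.
3. The labels differ and $g>h$. The stages $g-h,\dots,g-1$ are recent and have $\omega_i\ge\omega_g/2$. At least $h/2$ of them have $w_i\ne w'_i$. The $\Delta$-terms in (5) thus contribute at least $h\Delta\omega_g/4\ge9\omega_g$.

Hence the union satisfies
$$\mathrm{rad}^p\ge F+8\omega_g.\tag{6}$$

*Restoring the old stages.* The radii in (4) and (6) differ by at least
$$(F+8\omega_g)^{1/p}-(F+7\omega_g)^{1/p}\ge\frac{s_g}{p\,(F/\omega_g+8)}=\Omega\Big(\frac{s_g}{m\log m}\Big).$$
The old stages move each point, and hence change each radius, by at most
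$$\sum_{i\le g-H}s_i=O(h)\,m^{-3}s_g=O(s_g/m^2).$$
So condition (i) of Lemma 13 holds for large $m$.

By Lemma 13, **CL** returns the $N$-blocks. Their radius is at least $\delta_N\ge2^{n/(ph)}=2^{\Omega(m/\log m)}$, whereas $\mathrm{opt}_k\le18L=O(m^2)$. Finally, let $m$ be the largest power of $4$ for which the dimension is at most $d$. Then $m=\Theta((d/\log d)^{\gamma_p})$, which proves the theorem. ∎

## 5 Conclusions

Over all norms on $\mathbb R^d$, the worst-case approximation factor of complete linkage for the $k$-center problem is $\exp(\Theta(d(\log\log d)^2/\log d))$. For a fixed $\ell_p$-norm with $p<\infty$ it is $\exp(d^{\gamma_p+o(1)})$, and in particular it is $\exp(d^{1/2+o(1)})$ in Euclidean space. The exponential bound of [10] can therefore be improved for every norm, but for no $\ell_p$-norm can it be replaced by a polynomial.

For $p<\infty$ our bounds still differ by a polylogarithmic factor in the exponent. The core-set construction is related to the Frank–Wolfe method [7], and a sharper count of the candidate centers in Definition 5 might narrow this gap. It would also be interesting to know whether weighted cluster counts can improve the $O(d)$ bound for the discrete $k$-center problem in Euclidean space.
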